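# A SHORT PROOF OF THE BOSE–CHAUDHURI THEOREM ON THE DISPERSION OF THE MULTIVARIATE MEDIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bose and Chaudhuri (1993) estimated the asymptotic dispersion matrix of the $L_1$ median by computing the median from one part of an i.i.d. sample in $R^d$ and averaging two matrix functions over the other part. Assuming that the density is locally bounded and that each part contains a non-vanishing fraction of the data, they obtained the rate $n^{-1/2}$ for $d\ge3$, and every rate $n^{-r}$ with $r<1/2$ for $d=2$. We give a short, self-contained proof in which one truncation handles both matrices and all dimensions $d\ge2$. The only limit theorem used is the weak law of large numbers for bounded variables. The proof needs the density to be bounded only near the median, and for $d=2$ it gives the better rate $n^{-1/2}\log n$.

*Key words and phrases:* Asymptotic dispersion matrix, $L_1$ median, rate of convergence, sample splitting, truncation.

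## 1. Introduction

The large sample variance of a univariate median involves the value of the density at a single point, which makes it hard to estimate. The usual bootstrap estimate, for instance, has relative error of order $n^{-1/4}$ (Hall and Martin (1988)). Matters are different for the $L_1$ median $\hat\theta_n$ of i.i.d. vectors $X_1,\dots,X_n$ in $R^d$, $d\ge2$, which minimizes $\sum_i|X_i-\phi|$ over $\phi$, where $|\cdot|$ is the Euclidean norm. Suppose that the density is bounded on bounded sets, and let $\theta$ be its median. Then $n^{1/2}(\hat\theta_n-\theta)$ is asymptotically normal with mean zero and dispersion $A^{-1}BA^{-1}$, where the positive definite matrices $A$ and $B$, defined below, are ordinary expectations (see Brown (1983) and Chaudhuri (1992)). Under the same condition, Bose and Chaudhuri (1993) showed that splitting the sample yields estimates of $A$ and $B$ that converge at rate $n^{-1/2}$, apart from an arbitrarily small loss in the exponent for $A$ when $d=2$.

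Several related estimates have been studied since. Bose (1995) proposed a further estimate of the dispersion matrix and examined its rate of convergence; we know that note only through its abstract. Möttönen *et al.* (2010) proved consistency, without a rate, of the full sample estimates of $A$ and $B$ under boundedness and continuity assumptions on the density. Dürre *et al.* (2014) gave conditions for consistency and asymptotic normality of the sample version of $B$ with an estimated center. For the complete theorem of Bose and Chaudhuri, the original proof is the only one we know.

This note gives a simpler proof. Section 2 states the theorem in a slightly stronger form and explains which parts of the original argument become unnecessary. Section 3 contains the whole proof, including the $n^{1/2}$-consistency of the median. The remarks in Section 4 are not needed for it.

## 2. The estimates, the main result and discussion

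Let $d\ge2$, and let $X,X_1,X_2,\dots$ be i.i.d. vectors in $R^d$ with density $f$. The median $\theta$ is the unique minimizer of $E(|X-\phi|-|X|)$ (see Kemperman (1987)).

**Condition 2.1.** $f$ is bounded in some neighborhood of $\theta$.

For $x\ne0$ put
$$U(x)=x/|x|,\qquad Q(x)=|x|^{-1}\{I_d-U(x)U(x)^T\},$$
and let both functions vanish at $x=0$. The function $\phi\mapsto|X-\phi|$ is 1-Lipschitz and almost surely differentiable at $\theta$, so dominated convergence gives $EU(X-\theta)=0$. The matrices to be estimated are
$$A=EQ(X-\theta),\qquad B=E\{U(X-\theta)U(X-\theta)^T\}.$$

Fix a set $S_n\subset\{1,\dots,n\}$ of size $k_n$, with complement $S_n^c$ of size $m=n-k_n$. Let $\theta_n^*$ be an $L_1$ median of the observations indexed by $S_n$, chosen as a measurable function of them. The estimates of Bose and Chaudhuri are
$$\hat A_n=\frac1m\sum_{i\in S_n^c}Q(X_i-\theta_n^*),\qquad 
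\hat B_n=\frac1m\sum_{i\in S_n^c}U(X_i-\theta_n^*)U(X_i-\theta_n^*)^T .$$

**THEOREM 2.1.** *Assume Condition 2.1, and let $k_n/n$ and $1-k_n/n$ be bounded away from zero. Then $\hat B_n-B=O_P(n^{-1/2})$ for every $d\ge2$, and*
$$\hat A_n-A=\begin{cases}O_P(n^{-1/2}),& d\ge3,\\ O_P(n^{-1/2}\log n),& d=2.\end{cases}$$
*In particular, when $d=2$, $\hat A_n-A=o_P(n^{-r})$ for every $r\in[0,1/2)$.*

This contains Theorem 2.1 of Bose and Chaudhuri (1993), where $f$ is assumed bounded on every bounded set.

Their proof centers each estimate at its conditional mean given $\theta_n^*$. It then has to control both the fluctuation about that mean and the dependence of the mean on $\theta_n^*$. For $d\ge3$ this is done with variances and Lipschitz bounds. For $d=2$ the summands of $\hat A_n$ can have infinite variance, and a second argument is required. That argument combines a Marcinkiewicz–Zygmund type theorem for triangular arrays, adapted from Bose and Chandra (1993), with a family of Hölder estimates. In both cases the rate of $\theta_n^*$ is quoted from the asymptotic theory of the median.

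We compare each summand instead with one bounded function: the summand centered at the true median and set to zero on a ball of radius of order $n^{-1/2}$. A single first moment bound pays for both moving the center and removing the singularity. The integral in that bound also controls the variance of what remains, and the rate in each dimension is read off from it. The triangular array theorem, the Hölder estimates and the separate argument for the plane are then not needed. The rate of $\theta_n^*$ comes from factoring a difference of squares.

The ingredients have familiar sources. Conditioning on the first subsample and using polar coordinates are retained from Bose and Chaudhuri. Truncating before taking a variance is the classical route to the weak law. Splitting a singular integral at twice the size of the shift is the standard proof of log-Lipschitz bounds for potentials (see Majda and Bertozzi (2002), Chapter 8). Möttönen *et al.* (2010) and Dürre *et al.* (2014) also compare with the average at the true center and treat nearby observations separately. Finally, (3.1) below is an elementary pointwise inequality of the quadratic growth type studied by Minsker and Strawn (2023, Theorem 2.3) and Schötz (2023, Theorem 6.15).

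## 3. Proof of Theorem 2.1

Translating and rescaling the data leaves $\hat B_n-B$ unchanged and multiplies $\hat A_n-A$ by a constant. We may therefore assume that $\theta=0$ and that $f$ is bounded on the unit ball. The letter $C$ denotes constants that depend only on $d$ and $f$.

**PROPOSITION 3.1.** *If $k_n\to\infty$, then $\theta_n^*=O_P(k_n^{-1/2})$.*

PROOF. For $x\neq0$ and $\phi\in R^d$, put $u=U(x)$, $s=|x-\phi|$ and $t=u^T(x-\phi)=|x|-u^T\phi$. Then
$$(s-t)(s+t)=\phi^T(I_d-uu^T)\phi,\qquad |t|\le s\le(1+|x|)(1+|\phi|).$$
Hence, with $W(x)=(I_d-uu^T)/(2+2|x|)$,
$$|x-\phi|-|x|+U(x)^T\phi\;=\;s-t\;\ge\;\frac{\phi^TW(x)\phi}{1+|\phi|}.\tag{3.1}$$

Let $\bar U$ and $\bar W$ be the averages of $U(X_i)$ and $W(X_i)$ over $i\in S_n$, and let $\lambda_n$ be the least eigenvalue of $\bar W$. Average (3.1) over these observations with $\phi=\theta_n^*$. The average of $|X_i-\theta_n^*|-|X_i|$ is at most zero by the definition of $\theta_n^*$. Thus $|\bar U||\theta_n^*|\ge\lambda_n|\theta_n^*|^2/(1+|\theta_n^*|)$, which gives
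$$(\lambda_n-|\bar U|)\,|\theta_n^*|\le|\bar U| .$$

Since $EU(X)=0$, we have $E|\bar U|^2=1/k_n$, so $\bar U=O_P(k_n^{-1/2})$. For $v\ne0$, we have $v^TW(X)v>0$ unless $X$ lies on the line spanned by $v$, an event of probability zero. So $EW(X)$ is positive definite. As $W$ is bounded, the weak law shows that $\lambda_n$ tends in probability to a positive constant, and the claim follows. □

### 3.1 *A fixed center*

Let $K$ be an entry of $UU^T$ or of $Q$, and put $a=0$ in the first case and $a=1$ in the second. The corresponding entry of $\hat B_n-B$ or $\hat A_n-A$ is $\Delta(\theta_n^*)$, where
$$\Delta(\phi)=\frac1m\sum_{i\in S_n^c}K(X_i-\phi)-EK(X).$$
Away from the origin, $K$ is smooth and homogeneous of degree $-a$, so its gradient is homogeneous of degree $-a-1$. Both are bounded on the unit sphere. Hence
$$|K(x)|\le C|x|^{-a},\qquad\text{and}\qquad |K(x-\phi)-K(x)|\le C|\phi|\,|x|^{-a-1}\ \text{ if } |x|>2|\phi|.\tag{3.2}$$
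The second bound is the mean value theorem, applied on a segment that stays at distance at least $|x|/2$ from the origin.

Put $\ell_m=\log m$ if $(d,a)=(2,1)$, and $\ell_m=1$ otherwise.

**PROPOSITION 3.2.** *If $m^{-1/2}\le\rho\le1/2$ and $|\phi|\le\rho$, then $E|\Delta(\phi)|\le C\rho\,\ell_m$.*

PROOF. Here $m\ge4$, so $\ell_m\ge1$. Using polar coordinates on the unit ball,
$$E\big[|X|^{-a-1}1\{|X|>2\rho\}\big]\le1+C\int_{2\rho}^1t^{d-a-2}\,dt\le C\ell_m.\tag{3.3}$$
Let $g(x)=K(x)1\{|x|>2\rho\}$. Since $|x|^{-2a}\le1+|x|^{-a-1}$, (3.2) and (3.3) give $E\{g(X)^2\}\le C\ell_m$.

We next compare $K(x-\phi)$ with $g(x)$. Where $|x|>2\rho$, we use (3.2) and (3.3) again. Where $|x|\le2\rho$, we have $g(x)=0$, $f(x)\le C$ and $|x-\phi|\le3\rho$. Therefore
$$E|K(X-\phi)-g(X)|\le C\rho\,\ell_m+C\int_{|y|\le3\rho}|y|^{-a}\,dy\le C\rho\,\ell_m,\tag{3.4}$$
because the last integral is a constant multiple of $\rho^{d-a}\le\rho$. This bound also holds with $\phi=0$, which shows in particular that $K(X)$ is integrable. Now write
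$$\Delta(\phi)=\frac1m\sum_{i\in S_n^c}\{K(X_i-\phi)-g(X_i)\}+\frac1m\sum_{i\in S_n^c}\{g(X_i)-Eg(X)\}+E\{g(X)-K(X)\}.$$
By (3.4), the first and third terms have mean absolute value at most $C\rho\,\ell_m$. The second has mean zero and standard deviation at most $(C\ell_m/m)^{1/2}\le C\rho\,\ell_m$. □

### 3.2 *The estimated center*

Put $\rho_n=|\theta_n^*|+m^{-1/2}$. Since $k_n$ and $m$ are both of order $n$, Proposition 3.1 gives $\rho_n=O_P(n^{-1/2})$. The observations indexed by $S_n^c$ are independent of $\theta_n^*$. On the event $\{\rho_n\le1/2\}$ we may therefore apply Proposition 3.2 conditionally on $\theta_n^*$, with $\phi=\theta_n^*$ and $\rho=\rho_n$. By Markov's inequality, for every $M>0$,
$$P\{|\Delta(\theta_n^*)|>M\rho_n\ell_m\}\le P\{\rho_n>1/2\}+C/M .$$
The first term on the right tends to zero, so $\Delta(\theta_n^*)=O_P(n^{-1/2}\ell_m)$. This holds for every entry of both matrices, and Theorem 2.1 is proved. □

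## 4. Concluding remarks

(a) Sections 3.1 and 3.2 use only two properties of $\theta_n^*$: it is $n^{1/2}$-consistent for $\theta$, and it is independent of the second subsample. Theorem 2.1 therefore holds for any preliminary estimate with these properties.

(b) Under the assumptions of Theorem 2.1, the bound for $\hat A_n-A$ in the plane cannot be improved to $o_P(n^{-1/2}\log n)$. In polar coordinates $(t,\omega)$, let $f=(1+\cos3\omega)/\pi$ on the unit disc and $f=0$ elsewhere. This density is invariant under rotation by $2\pi/3$, so $\theta=0$. Take $K(x)=Q_{22}(x)=x_1^2/|x|^3$. Then
$$\partial_1K=-(\cos\omega+3\cos3\omega)/(4t^2),$$
while $\partial_2K$ is odd in $x_2$ and $f$ is even in $x_2$.

Repeat the proof of Proposition 3.2 with
$$\tilde g(x)=\{K(x)-\phi^T\nabla K(x)\}1\{|x|>2\rho\}$$
in place of $g$. We still have $E\{\tilde g(X)^2\}\le C\log m$. For $|x|>2\rho$ the Taylor remainder is at most $C\rho^2|x|^{-3}$, so (3.4) improves to $E|K(X-\phi)-\tilde g(X)|\le C\rho$. Direct integration gives
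$$E\tilde g(X)-EK(X)=\tfrac34\phi_1\log\{1/(2\rho)\}+O(\rho).$$
The same three-term decomposition now yields
$$E\big|\Delta(\phi)-\tfrac34\phi_1\log\{1/(2\rho)\}\big|\le C\rho(\log m)^{1/2}.$$
Conditioning as in Section 3.2, and using $\log\{1/(2\rho_n)\}=\frac12\log n+O_P(1)$, we obtain
$$\frac{n^{1/2}}{\log n}(\hat A_n-A)_{22}=\frac38\,n^{1/2}\theta^*_{n,1}+o_P(1),$$
where $\theta_{n,1}^*$ is the first coordinate of $\theta_n^*$. By the asymptotic normality stated in Section 1, which is used only here, $k_n^{1/2}\theta_{n,1}^*$ has a non-degenerate normal limit. The right side therefore does not tend to zero in probability.
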